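# Loss of the Dirichlet Condition in the Finite Element Discretization of the Planar Solid Fuel Ignition Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit of the linear finite element discretization of the stationary solid fuel ignition (Bratu) model. The domain is a convex polygon. The meshes are shape regular Delaunay triangulations, arbitrarily graded, with mesh size tending to zero. The $L^2$ limits of discrete state-control pairs are exactly the solutions of the differential equation with the boundary condition $y=0$ replaced by $y\ge0$. Global minimizers of the discretized tracking problem therefore converge, along subsequences, to solutions of a problem with an additional nonnegative Dirichlet control that costs nothing. We give conditions under which its optimal value is strictly smaller than the true one. For the target $x_1x_2$ on the unit square, the ratio of the two values tends to zero with the control cost. Whenever the values differ, the contraction factor used in the One Shot method tends to infinity at the discrete minimizers. A mesh dependent bound on the state restores convergence.

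## 1 Introduction

This paper concerns the optimal control problem

$$\min\ f(y,u):=\tfrac12\|y-z_d\|^2+\tfrac\mu2\|u\|^2\quad\text{s.t.}\quad \Delta y+\delta e^y+u=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma, \tag{P}$$

where $\Omega\subset\mathbb R^2$ is a bounded convex polygon with boundary $\Gamma$, $z_d\in L^2(\Omega)$ and $\delta,\mu>0$. The constraint is the solid fuel ignition model. For $u=0$ it is the Bratu problem, a standard test case for nonlinear solvers.

Kaland, De Los Reyes and Gauger [11] use (P) as a model problem for the One Shot method. They distinguish between discretizing first and optimizing first, and they analyse the method in Hilbert space, assuming that $e^y$ is bounded and that the state iteration is a contraction. With linear finite elements they observe mesh independent iteration counts and propose to adapt the mesh during the optimization. This raises a prior question: do the discrete optimization problems approach (P) when the mesh is refined? For monotone nonlinearities they do [1, 2]. For the ignition model, earlier work controls the exponential by adding terms to the cost functional [3, 10].

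We show that for (P) itself the answer is negative in general, and we identify the limit. The following holds on every sequence of shape regular Delaunay meshes with mesh size $h\to0$, with exact integration or mass lumping of the exponential.

- The discrete feasible sets converge in $L^2\times L^2$ to the set of solutions of $\Delta y+\delta e^y+u=0$ with $y\ge0$ on $\Gamma$ (Theorem 1).
- The effect does not depend on the control. Take the five-point scheme for $\Delta y+e^y=0$ on the unit square with zero boundary values. For every continuous $g$ with $0\le g\le1$, it has solutions converging in $L^2$ to a solution with boundary values $g$ (Corollary 1).
- The discrete optimal values converge to the value of (P) with $y\ge0$ on $\Gamma$. This is smaller than the true value if, for instance, a true optimal control has a positive inward derivative on part of $\Gamma$ (Theorem 2).

The mechanism is as follows. At a node next to the boundary, the discrete equation admits a spike of height about $2\log(1/h)$ that sustains itself without any control. From a distance, the spike acts like a boundary value imposed at a single node. Spikes about $\log(1/h)$ cells apart vanish in $L^2$, but together they leave a boundary value of order one. In the interior such spikes are impossible for bounded cost.

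Spurious solutions of discretized semilinear problems have long been known [13, 14], and they are compatible with the convergence of regular solution branches [5]. The closest work we know is by McKenna, Reichel and Verbitsky [12]. They prove mesh independent bounds for finite differences on $n$-dimensional boxes when the growth exponent is below $n/(n-1)$, and they expect unbounded discrete solutions for some larger exponents. The exponential equation on infinite graphs is studied in [9]. A wrong limit caused by the discretization of a control constraint appears in [17]. We are not aware of an earlier result showing that the discrete Bratu problem loses its boundary condition.

Section 2 contains the problems and the main results. Section 3 provides estimates for the discrete Laplacian on graded meshes. The main results are proved in section 4, and section 5 draws the consequences for the One Shot method.

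**Notation.** $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2=L^2(\Omega)$, and $a(v,\varphi)=(\nabla v,\nabla\varphi)$. The outer normal derivative is $\partial_n$. The sides of $\Omega$ are $\Gamma_i$, and $\ell_i\ge0$ is the affine function giving the distance from the line through $\Gamma_i$. Thus $d:=\operatorname{dist}(\cdot,\Gamma)=\min_i\ell_i$ in $\Omega$. The letter $\ell$ stands for any $\ell_i$. Generic constants $c,C>0$ are independent of $h$, and $X\asymp Y$ means $cY\le X\le CY$.

## 2 Problem statement

### 2.1 The solid fuel ignition model

Let $K=(-\Delta)^{-1}:L^2\to H^2\cap H_0^1$, and let $k$ be its kernel. Comparison with a half plane gives

$$k(x,\xi)\le\frac1{2\pi}\log\Big(1+\frac{2\ell(x)}{|x-\xi|}\Big).\tag{1}$$

**Definition 1.** $\mathcal F_+$ is the set of pairs $(y,u)\in L^2\times L^2$ with $y\in C(\Omega)$ that satisfy $\Delta y+\delta e^y+u=0$ in the sense of distributions and $\liminf_{x\to\Gamma}y(x)\ge0$. The feasible set $\mathcal F_0$ of (P) consists of the solutions $(y,u)\in H_0^1\times L^2$ of the same equation. We set $J_+=\inf_{\mathcal F_+}f$ and $J_0=\inf_{\mathcal F_0}f$.

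By Trudinger's inequality the states in $\mathcal F_0$ belong to $H^2$. Hence $\mathcal F_0\subset\mathcal F_+$ and $J_+\le J_0$. For $(y,u)\in\mathcal F_+$, the function $w=y-Ku$ satisfies

$$-\Delta w=Ve^w,\qquad V=\delta e^{Ku},\qquad w\ge0 .\tag{2}$$

By the maximum principle, $w\ge0$ is equivalent to the boundary condition in Definition 1.

**Lemma 1.** *Let $(y,u)\in\mathcal F_+$ and $\|u\|\le\Lambda$. There is $C_0=C_0(\Omega,\delta,\Lambda)$ such that $w(x)>C_0$ implies $w\ge\frac18\min\{1,k(x,\cdot)\}$ in $\Omega$.*

**Proof.** Let $\lambda=Ve^w\,dx$. Suppose that $w(\xi)\le\frac18$, and put $R=d(\xi)$ and $B=B(\xi,3R/4)$. Since $w$ dominates the Green potential of $\lambda$ in $B(\xi,R)$, we have $\lambda(B)\le 2\pi/(8\log\frac43)<\pi$.

Write $w=w_1+w_2$ in $B$, with $w_1=0$ on $\partial B$ and $w_2\ge0$ harmonic. The inequality
$$\int_B\exp\big(2\pi w_1/\lambda(B)\big)\le2\pi(\operatorname{diam}B)^2$$
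of Brezis and Merle [4, Theorem 1] yields $\int_Be^{2w_1}\le CR^2$. Harnack's inequality gives $w_2\le C$ in $B(\xi,2R/3)$. So $Ve^w$ has $L^2$ norm at most $CR$ on that disc and mass at most $\pi$ on the rest of $B$. Green's formula for $w_1$ now gives $w\le C_0$ in $B(\xi,R/2)$.

If $|\xi-x|\le d(x)/4$, then $x\in B(\xi,d(\xi)/2)$. Thus $w(x)>C_0$ forces $w>\frac18$ on the closed disc of radius $d(x)/4$ about $x$. On its boundary $k(x,\cdot)<1$ by (1). The maximum principle outside the disc completes the proof. $\Box$

The next lemma shows that the continuous problem keeps its boundary condition. The use of Pohozaev's identity for such bounds goes back to [8].

**Lemma 2.** *If $(y,u)\in\mathcal F_0$ and $\|u\|\le\Lambda$, then $\|y\|_{H^2}\le C(\Omega,\delta,\Lambda)$. In particular, $\mathcal F_0$ is weakly sequentially closed in $L^2\times L^2$, and (P) has a solution.*

**Proof.** Put $F=2+\|\partial_ny\|_{L^2(\Gamma)}$. Then $\|\partial_nw\|_{L^2(\Gamma)}\le CF$, and integrating the equation gives $\int_\Omega e^y\le CF$.

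Suppose that $w(x)>C_0$, and let $r=d(x)=\ell(x)$. By Lemma 1, $8|\partial_nw|$ dominates the Poisson kernel with pole $x$. Let $x'$ be the mirror image of $x$ in the line $\ell=0$. The harmonic function $\xi\mapsto r(\ell(\xi)+r)/|\xi-x'|^2$ equals $\frac12$ at $x$, and its $L^2(\Gamma)$ norm is at most $C\sqrt r$. Hence $r\ge cF^{-2}$.

Shafrir's inequality [15] states that $W(0)+C'\inf W\le C''$ for solutions of $-\Delta W=Ve^W$ in the unit disc, where $C'\ge1$ and $C''$ depend only on positive lower and upper bounds for $V$. Apply it to $W=w(x+r\,\cdot)+2\log r\ge2\log r$. This gives $w(x)\le C\log F$.

Consequently $\|y\|_\infty\le C\log F$, and testing the equation with $y$ gives $\|\nabla y\|^2\le CF\log F$. With the origin in $\Omega$ we have $x\cdot n\ge c$ on $\Gamma$, and Pohozaev's identity reads
$$\tfrac12\int_\Gamma(x\cdot n)|\partial_ny|^2=2\delta\int_\Omega(e^y-1)-\int_\Omega u\;x\cdot\nabla y\le CF+C\sqrt{F\log F}.$$
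Thus $F\le C$. So $y$ is bounded in $L^\infty$ and then in $H^2$. The remaining claims follow from the compact embedding $H^2\subset C(\overline\Omega)$. $\Box$

### 2.2 The discrete problem and its limit

We consider a sequence of conforming triangulations of $\Omega$ with largest element diameter $h\to0$, and assume throughout:

**(M)** All angles are bounded below by a fixed positive number, and the two angles opposite to any interior edge add up to at most $\pi$.

The grading is not restricted. For example, (M) holds for all meshes produced by adaptive bisection of right isosceles triangles across their hypotenuses.

Let $V_h\subset H_0^1$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation and $P_h$ the $L^2$ projection onto $V_h$. Let $\Pi$ be either the identity or the lumping operator, which extends each nodal value as a constant to the barycentric cell of its node. The discrete feasible set $\mathcal F_h$ consists of all $(y_h,u_h)\in V_h\times V_h$ with

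$$a(y_h,\varphi)=\delta(e^{\Pi y_h},\Pi\varphi)+(u_h,\varphi)\qquad\text{for all }\varphi\in V_h.\tag{3}$$

For $\Pi=I$ this is the discrete state equation of [11, section 5.1.1]. With lumping and $u_h=0$, on the standard uniform triangulation of a square, it is the five-point scheme.

Each $y_h$ determines $u_h$ continuously. Therefore $J_h=\min_{\mathcal F_h}f$ is attained.

**Theorem 1.** *Let $\Omega$ be a convex polygon and assume (M).*

*(i) Every weak $L^2\times L^2$ cluster point of a sequence $(y_h,u_h)\in\mathcal F_h$ belongs to $\mathcal F_+$.*

*(ii) Every $(y,u)\in\mathcal F_+$ is the strong $L^2\times L^2$ limit of a sequence $(y_h,u_h)\in\mathcal F_h$.*

*(iii) Suppose in (ii) that $y\in C(\overline\Omega)$ and that $\Delta\psi+\delta e^y\psi=0$ has no nonzero solution in $H_0^1$. Then one can take $u_h=P_hu$ for all small $h$.*

**Corollary 1.** *Let $g\in C(\Gamma)$ satisfy $g\ge0$ and $\delta e^{1+\max g}\|K1\|_\infty<1$. Then there are solutions $y_h\in V_h$ of (3) with $u_h=0$ that converge in $L^2$ to a solution of*
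$$\Delta y+\delta e^y=0\ \text{ in }\Omega,\qquad y=g\ \text{ on }\Gamma .$$
*On the unit square with $\delta=1$, this applies whenever $0\le g\le1$.*

**Proof.** Let $H$ be the harmonic extension of $g$. The map $y\mapsto H+\delta Ke^y$ is a contraction of $\{y\in C(\overline\Omega):0\le y-H\le1\}$. At its fixed point, the same bound shows that $\psi=\delta K(e^y\psi)$ implies $\psi=0$. So Theorem 1(iii) applies. On the unit square, $K1\le x_1(1-x_1)/2\le\frac18$ and $e^2<8$. $\Box$

**Theorem 2.** *Under the assumptions of Theorem 1, $J_h\to J_+$. Every sequence of discrete global minimizers is precompact in $L^2\times L^2$, and its cluster points minimize $f$ over $\mathcal F_+$. Moreover:*

*(a) Optimal controls of (P) belong to $H^2\cap H_0^1$. If one of them satisfies $\partial_nu<0$ on a subset of $\Gamma$ of positive length, then $J_+<J_0$.*

*(b) If $z_d\in H^2\setminus H_0^1$ and $z_d\ge0$ on $\Gamma$, then $J_+/J_0\to0$ as $\mu\to0$, for every $\delta>0$.*

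*If $J_+<J_0$, no cluster point of discrete global minimizers is feasible for (P).*

Part (b) covers the target $z_d=x_1x_2$ on the unit square used in [11].

## 3 General setting for the discrete Laplacian

For an interior node $x$, let $\varphi_x$ be its basis function and $h_x$ the length of the longest edge at $x$. By shape regularity, $x$ has boundedly many neighbours, all edges at $x$ have length $\asymp h_x$, and
$$h_x\le Cd(x),\qquad h_x\le C|x-\xi|\ \text{ for every node }\xi\ne x .$$
In particular, adjacent interior nodes have comparable distances from $\Gamma$.

For continuous piecewise linear $\varphi$ we write
$$A\varphi(x):=a(\varphi,\varphi_x)=\sum_\xi c_{x\xi}\big(\varphi(x)-\varphi(\xi)\big).$$
Here $c_{x\xi}$ is half the sum of the cotangents of the angles opposite to the edge $x\xi$. By (M), $c_{x\xi}\ge0$ and $\sum_\xi c_{x\xi}=a(\varphi_x,\varphi_x)\asymp1$. We use three standard facts.

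- $A$ annihilates affine functions.
- The maximum principle holds. If $A\varphi\ge0$ on a set $D$ of interior nodes, and $\varphi\ge0$ at the neighbours of $D$ outside $D$, then $\varphi\ge0$ on $D$.
- If $\varphi\in V_h$, $t\ge0$, and $\psi=I_h\min\{\varphi,t\}$ or $\psi=I_h(\varphi-t)_+$, then $a(\psi,\psi)\le a(\varphi,\psi)$.

The matrix $k_h(x,\xi)\ge0$ is the inverse of the stiffness matrix, extended by zero to boundary nodes. For $q\in L^2$, define $K_hq,Q_hq\in V_h$ by
$$a(K_hq,\varphi)=(q,\varphi),\qquad (Q_hq,\varphi)=(q,\Pi\varphi)\qquad\text{for all }\varphi\in V_h.$$
Then (3) reads $y_h=K_h(\delta Q_he^{\Pi y_h}+u_h)$.

**Lemma 3.**

*(a) For interior nodes $x$ and unit vectors $\nu$, we have $\sum_\xi c_{x\xi}((\xi-x)\cdot\nu)^2\ge ch_x^2$.*

*(b) $\|K_hq-Kq\|_\infty+\|\Pi K_hq-Kq\|_\infty\le Ch^{1/2}\|q\|$.*

*(c) $\|Q_hq\|\le C\|q\|$ and $\|Q_hq-q\|\le Ch^{1/2}\|q\|_{H^1}$. Hence $Q_h\to I$ strongly in $L^2$.*

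*(d) Let $\varphi_h\in V_h$. Suppose that $\max|\varphi_h|$ and $\sum_x|A\varphi_h(x)|$, taken over any compact subset of $\Omega$, stay bounded. Then $\varphi_h$ is bounded in $H^1_{\rm loc}$, and $\Pi\varphi_h-\varphi_h\to0$ in $L^2_{\rm loc}$.*

**Proof.** (a) By (M), the circumcentres of the triangles at $x$ span a convex polygon. Its sides lie on the perpendicular bisectors of the edges $x\xi$ and have lengths $c_{x\xi}|x-\xi|$. It contains $B(x,ch_x)$, and its width perpendicular to $\nu$ is $\frac12\sum_\xi c_{x\xi}|(\xi-x)\cdot\nu|$. Now apply the Cauchy–Schwarz inequality.

(b) We follow [7]. For $v=Kq$, local interpolation estimates give
$$\|v-I_hv\|_\infty+\|\nabla(v-I_hv)\|_{L^4}\le\eta:=Ch^{1/2}\|q\|.$$
For $t\ge0$ let $\psi_t=I_h(K_hq-I_hv-t)_+$ and $\alpha(t)=|\operatorname{supp}\psi_t|$. Then $a(\psi_t,\psi_t)\le a(v-I_hv,\psi_t)$, so for $t'>t$
$$(t'-t)\,\alpha(t')^{1/8}\le C\|\psi_t\|_{L^8}\le C\|\nabla\psi_t\|\le C\eta\,\alpha(t)^{1/4}.$$
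Stampacchia's iteration lemma gives $\alpha(C\eta)=0$. The same argument applies to $-q$. The bound with $\Pi$ follows from $H^2\subset C^{1/2}(\overline\Omega)$.

(c) For $Q_h=P_h$, use a Clément interpolant with zero boundary values and the bound $\|q\|_{L^2(\{d<2h\})}\le Ch^{1/2}\|q\|_{H^1}$. For lumping, $\|\Pi\varphi\|\le C\|\varphi\|$ and $\Pi\varphi-\varphi$ has mean zero on each triangle. Hence $Q_h$ is bounded and $\|Q_hq-P_hq\|\le Ch\|\nabla q\|$.

(d) For a smooth cutoff $\chi$ and $\psi=I_h(\chi\varphi_h)$, we have the identity
$$a(\psi,\psi)=\sum_x\chi(x)^2\varphi_h(x)A\varphi_h(x)+\sum_{\text{edges }x\xi}c_{x\xi}\,\varphi_h(x)\varphi_h(\xi)\,(\chi(x)-\chi(\xi))^2 .$$
The right-hand side is bounded. Finally, $|\Pi\varphi_h-\varphi_h|\le h|\nabla\varphi_h|$. $\Box$

**Lemma 4.** *There is $C_1\ge1$ with the following property. Let $z$ be an interior node, $R\ge4\ell(z)$ and $M\ge0$. Suppose that $A\varphi=0$ at the interior nodes of $B(z,R)$, that $\varphi\le0$ at the boundary nodes of $B(z,R)$, and that $\varphi\le M$ at all nodes of $B(z,C_1R)$. Then $\varphi(z)\le CM\ell(z)/R$.*

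**Proof.** Interior nodes $x\in B(z,R)$ satisfy $h_x\le C\ell(x)\le CR$. Choose $C_1$ so that their neighbours lie in $B(z,C_1R)$. Let $\tau$ be the coordinate along the line $\ell=0$ with $\tau(z)=0$, and put
$$b=\tau^2+\Lambda\,\ell\,\big(2(C_1+1)R-\ell\big).$$
Since $A$ annihilates affine functions,
$$AI_hb(x)=\sum_\xi c_{x\xi}\big[\Lambda(\ell(\xi)-\ell(x))^2-(\tau(\xi)-\tau(x))^2\big].$$
By Lemma 3(a), this is nonnegative for a suitable constant $\Lambda\ge1$. On $\overline\Omega\cap B(z,C_1R)$ we have $b\ge\tau^2+R\ell$, which is at least $R^2/2$ outside $B(z,R)$. The maximum principle gives $\varphi(z)\le2Mb(z)/R^2$, and $b(z)\le CR\ell(z)$. $\Box$

The constant $1/2\pi$ in the next lemma is essential. The proof of (a) uses a path argument familiar from planar discrete potential theory, see e.g. [16].

**Lemma 5.** *For interior nodes the following estimates hold.*

*(a) $\displaystyle k_h(x,\xi)\le\frac1{2\pi}\log\Big(1+\frac{d(x)}{|x-\xi|+h_x}\Big)+C$.*

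*(b) If $x\ne z$, then $k_h(x,z)\le C\ell(z)/|x-z|$ and $k_h(x,z)\le C\ell(x)\ell(z)/|x-z|^2$.*

*(c) There is $\sigma\in(0,1)$ such that, if $z$ is joined to $\Gamma$ by at most two edges, then $k_h(z,z)\asymp1$ and $k_h(x,z)\le\sigma k_h(z,z)$ for all $x\neq z$.*

*(d) For $0<\beta<1$, we have $\sum_\xi k_h(x,\xi)\,h_\xi^2\,d(\xi)^{\beta-2}\le C_\beta$.*

**Proof.** (a) Let $R=|x-\xi|>0$ and $t=k_h(x,\xi)>0$. By the maximum principle, $\xi$ is joined to $x$ by a path of edges on which $k_h(x,\cdot)\ge t$. The function $\psi=I_h\min\{k_h(x,\cdot),t\}$ equals $t$ on this path, and $a(\psi,\psi)\le\psi(x)=t$.

Map $r\in[0,R]$ to the first point of the path, starting from $x$, at distance $r$ from $x$. Let $\lambda$ be the image of normalized Lebesgue measure under this map. Then
$$t^2=\Big(\int\psi\,d\lambda\Big)^2\le a(\psi,\psi)\iint k\,d\lambda\,d\lambda .$$
Using (1), we obtain
$$t\le\frac1{2\pi}\int_0^1\!\!\int_0^1\log\Big(1+\frac{2(1+d(x)/R)}{|r-r'|}\Big)\,dr\,dr'\le\frac1{2\pi}\log\Big(1+\frac{d(x)}R\Big)+C .$$
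Since $R\ge ch_x$, this proves (a) for $\xi\ne x$. The equation $\sum_\xi c_{x\xi}(k_h(x,x)-k_h(x,\xi))=1$ gives a neighbour $\xi$ with $k_h(x,x)\le k_h(x,\xi)+C$. This covers the diagonal.

(b) Let $R=|x-z|/(2C_1)$. If $4\ell(z)>R$, the first bound follows from (a) and the symmetry of $k_h$. Otherwise (a) gives $k_h(x,\cdot)\le C$ at the nodes of $B(z,C_1R)$, and Lemma 4 applies.

If $4\ell(x)>R$, the second bound follows from the first. Otherwise apply Lemma 4 at $x$ to $k_h(\cdot,z)$, with $M=C\ell(z)/R$ supplied by the first bound.

(c) Here $d(z)\le Ch_z$, so (a) gives $k_h(z,z)\le C$. Also $k_h(z,z)\ge1/a(\varphi_z,\varphi_z)\ge c$. By (b), the function $\psi=k_h(\cdot,z)/k_h(z,z)$ is at most $\frac12$ at nodes outside $B(z,\Lambda h_z)$, for some constant $\Lambda$. The neighbours of the interior nodes in that disc lie in a disc $B(z,\Lambda'h_z)$.

Let $x\ne z$ be an interior node in the smaller disc, and let $\nu=(x-z)/|x-z|$. The affine function $\xi\mapsto1-(\xi-z)\cdot\nu/(2\Lambda'h_z)$ equals $1$ at $z$ and is at least $\frac12$ on the larger disc. By the maximum principle it dominates $\psi$ at the nodes of the smaller disc. Hence $\psi(x)\le1-|x-z|/(2\Lambda'h_z)\le1-c$.

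(d) We have $\ell(\xi)\le C\ell(x)$ for neighbours $\xi$ of $x$. Taylor's formula, $A\ell=0$ and Lemma 3(a) therefore give $AI_h(\ell^\beta)(x)\ge c_\beta h_x^2\ell(x)^{\beta-2}$. Now compare with a multiple of $I_h\sum_i\ell_i^\beta$. $\Box$

## 4 Convergence Analysis

### 4.1 Limits of discrete pairs

**Proof of Theorem 1(i).** We adapt the interior argument of Brezis and Merle [4]. Let $(y_h,u_h)\rightharpoonup(y,u)$. By Lemma 3, $K_hu_h\to Ku$ uniformly and $\Pi y_h\rightharpoonup y$. Put
$$w_h=y_h-K_hu_h\ge0,\qquad\lambda_h=\delta e^{\Pi y_h}dx,\qquad\omega_h=K_h1 .$$
Then $w_h\rightharpoonup w=y-Ku\ge0$, and
$$\int\Pi\omega_h\,d\lambda_h=a(w_h,\omega_h)=\int_\Omega w_h\le C .\tag{4}$$
Since $\omega_h\to K1>0$ uniformly, a subsequence of $\lambda_h$ converges locally weakly to a measure $\lambda$.

Let $\chi\in C_c^\infty(\Omega)$ and $\chi_h=K_h(-\Delta\chi)$. By Lemma 3(b), $|\chi_h-I_h\chi|\le o(1)\,\omega_h$ at the nodes of a compact neighbourhood of $\operatorname{supp}\chi$. The maximum principle extends this inequality to all nodes. With (4), we get
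$$(w_h,-\Delta\chi)=\int\Pi\chi_h\,d\lambda_h\to\int\chi\,d\lambda .$$
Thus $-\Delta w=\lambda$.

By convexity of the exponential, $e^y\in L^1_{\rm loc}$. An atom $\lambda(\{x_0\})\ge4\pi$ would give $w\ge4\pi k(x_0,\cdot)$, and hence $e^y\ge c|x-x_0|^{-2}$ near $x_0$, which is not integrable. So every $x_0$ is the centre of a disc $B=B(x_0,3r)\subset\subset\Omega$ with $\lambda_h(B)\le m<4\pi$ for small $h$.

We have $\Pi w_h(x)=\int\tilde k_h(x,\xi)\,d\lambda_h(\xi)$, where
$$\tilde k_h(x,\xi)=\sum_{z,\zeta}\Pi\varphi_z(x)\,k_h(z,\zeta)\,\Pi\varphi_\zeta(\xi).$$
In every nonzero term, $|x-\xi|\le C(|z-\zeta|+h_z)$. Lemma 5(a) therefore gives $\tilde k_h(x,\xi)\le\frac1{2\pi}\log\frac1{|x-\xi|}+C$.

For $x\in B(x_0,r)$ and $\xi\notin B$, we also have $\tilde k_h(x,\xi)\le C_B\,\Pi\omega_h(\xi)$. This follows by comparing $k_h(z,\cdot)$ with a multiple of $\omega_h$ on the nodes outside $B(x_0,2r)$. Together with (4), the two bounds give
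$$\Pi w_h(x)\le C_B+\frac1{2\pi}\int_B\log\frac{\operatorname{diam}\Omega}{|x-\xi|}\,d\lambda_h(\xi),\qquad x\in B(x_0,r).\tag{5}$$
By Jensen's inequality, $e^{\Pi y_h}$ is bounded in $L^p(B(x_0,r))$ for $1<p<4\pi/m$.

By covering, $e^{\Pi y_h}$ is bounded in some $L^p$ with $p>1$ on each compact set. Hölder's inequality in (5) then shows that $w_h$ is locally uniformly bounded. Lemma 3(d) gives $\Pi y_h\to y$ in $L^2_{\rm loc}$, so $\lambda=\delta e^ydx$ with $y$ locally bounded. Hence $y$ solves the equation and is continuous in $\Omega$. Since $w\ge0$, we conclude that $(y,u)\in\mathcal F_+$. $\Box$

### 4.2 Boundary spikes

Fix $(\bar y,\bar u)\in\mathcal F_+$ with $\bar y\in C(\overline\Omega)$. Let $g=\bar y|_\Gamma\ge0$, let $H$ be its harmonic extension, and put $\bar q=\delta e^{\bar y}+\bar u$. Then $\bar y=K\bar q+H$. In this subsection, constants may depend on this pair, and $h$ is sufficiently small.

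**Choice of the nodes.** Consider the edges on $\Gamma_i$ whose distance from the other sides is at least $\sqrt h$. Let $Z$ be the set of vertices opposite to such edges, for all $i$. These are interior nodes with $d(z)=\ell_i(z)\asymp h_z$. With a small constant $\varepsilon>0$, put
$$L=\log\frac1h,\qquad L_z=\log\frac1{h_z},\qquad m_z^*=\frac{2L_z}{k_h(z,z)}\asymp L_z,\qquad B_z=B(z,\varepsilon L_zh_z).$$
Note that $L_z\ge L$ and $L_zh_z\le Lh$. By Vitali's covering lemma, there is $Z'\subset Z$ such that the discs $B_z$, $z\in Z'$, are disjoint and their triples cover $\bigcup_{z\in Z}B_z$.

Divide each side into segments $I$ of length between $\sqrt h$ and $2\sqrt h$, and discard those within $2\sqrt h$ of another side. The middle third of a remaining segment $I$ is covered by tripled discs whose centres project into $I$. The sum of $m_z^*d(z)$ over these centres is at least $c|I|/\varepsilon$. Fix $\varepsilon$ so that $c/\varepsilon\ge\max g$.

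Each term of the sum is at most $CLh=o(|I|)$. We can therefore keep a subset of the centres for which the sum is $\int_Ig+o(|I|)$. Let $S$ be the set of all nodes kept. Then
$$\sum_{z\in S}m_z^*\,d(z)\,\chi(z)\to\int_\Gamma g\chi\quad\text{for }\chi\in C(\overline\Omega),\qquad\quad\sum_{z\in S}L_zh_z\le C .\tag{6}$$

**Admissible loads.** We call the interior neighbours of $z\in S$ its *companions*. Interior nodes that are neither in $S$ nor companions are called *ordinary*. Since $\varepsilon L_z\to\infty$, all triangles at $z$ and at its companions lie in $B_z$.

Let $\beta=(1-\sigma)/2$, with $\sigma$ from Lemma 5(c). Let $\mathcal M_h$ be the box of nodal vectors $m$ with
$$\begin{aligned}|m_z-m_z^*|&\le L_z^{1/2}&&\text{for }z\in S,\\ 0\le m_\zeta&\le L_z^{1/4}&&\text{for companions }\zeta\text{ of }z,\\ 0\le m_x&\le h^{\beta/4}h_x^2\,d(x)^{\beta-2}&&\text{for ordinary }x.\end{aligned}$$
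For $m\in\mathcal M_h$, let $s=s(m)\in V_h$ be the solution of $As=m$.

**Lemma 6.** *The following statements hold uniformly in $m\in\mathcal M_h$.*

*(a) At nodes $x\in B_z$ with $z\in S$, we have $0\le s(x)-m_zk_h(x,z)\le CL_z^{1/4}$. At nodes outside these discs, $0\le s\le C$.*

*(b) For $z\in S$, we have $s(z)=2L_z+O(L_z^{1/2})$, and $s\le(2-3\beta)L_z$ at the other nodes of $B_z$. At all interior nodes $x\notin S$, we have $e^{s(x)}\le Cd(x)^{2\beta-2}$.*

*(c) $\|s-H\|+\|\Pi s-H\|\to0$.*

**Proof.** (a) By Lemma 5(d), the ordinary nodes contribute at most $Ch^{\beta/4}$ to $s$.

Let $z\in S$ belong to the side $\Gamma_i$, and let $x\notin B_z$. By Lemma 5(b), $z$ and its companions contribute to $s(x)$ at most
$$C\,\frac{L_zh_z\,\ell_i(x)}{|x-z|^2}\le C\int_{\Gamma_i\cap B_z}\frac{\ell_i(x)}{|x-\xi|^2}\,d\xi .$$
Here we used that $\Gamma_i\cap B_z$ has length at least $\varepsilon L_zh_z$, and that $|x-\xi|\le2|x-z|$ on it. The discs are disjoint, and the integral over a whole line equals $\pi$. So these contributions add up to at most $C$.

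If $x\in B_z$, the companions of $z$ contribute at most $CL_z^{1/4}$, by Lemma 5(c).

(b) The first two statements follow from (a), Lemma 5(c) and $2\sigma=2-4\beta$. In $B_z$ we have $d\le CL_zh_z$, and hence $h_z^{3\beta-2}\le Cd^{2\beta-2}$. Together with (a), this gives the third statement.

(c) Take any sequence of vectors $m\in\mathcal M_h$. By (b), $0\le s,\Pi s\le C(1+|\log d|)$ in $\Omega$. By Lemma 3(d) and this majorant, $s$ is precompact in $L^2$ and $\|\Pi s-s\|\to0$. It remains to identify the weak limit.

Let $\chi\in C_c^\infty(\Omega)$, $\psi=K\chi$ and $\psi_h=K_h\chi$. Then $(s,\chi)=\sum_xm_x\psi_h(x)$. By Lemma 5(b), $|\psi_h|\le Cd$ at nodes near $\Gamma$. The ordinary nodes contribute $O(h^{\beta/4})$ to the sum. By (6), the companions and the deviations $m_z-m_z^*$ contribute at most $C\sum_SL_z^{1/2}h_z\le CL^{-1/2}$. Hence
$$(s,\chi)=\sum_{z\in S}m_z^*\,d(z)\,\frac{\psi_h(z)}{d(z)}+o(1).$$

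Suppose that $z\in S$ stays at a fixed positive distance from the corners. Let $\alpha$ be the value of $-\partial_n\psi$ at the projection of $z$ onto its side $\Gamma_i$. Near that point $\psi$ is harmonic and vanishes on $\Gamma_i$, so it is smooth by reflection. With $R=h^{1/4}$, Taylor's formula and Lemma 3(b) give $|\psi_h-\alpha\ell_i|\le Ch^{1/2}$ in $B(z,C_1R)$. Lemma 4, applied to $\pm(\psi_h-\alpha\ell_i)$, yields
$$|\psi_h(z)/d(z)-\alpha|\le Ch^{1/4}.$$
Near the corners, the quotient $\psi_h(z)/d(z)$ is bounded. By (6), we obtain $(s,\chi)\to-\int_\Gamma g\,\partial_n\psi=(H,\chi)$. $\Box$

We now solve the discrete equation exactly in the strip $\Sigma=\{x\in\Omega:d(x)<\sqrt h\}$. For $\|q-\bar q\|\le1$ and $m\in\mathcal M_h$, put
$$y=K_hq+s(m),\qquad n_x=\delta\int_\Sigma e^{\Pi y}\,\Pi\varphi_x .$$
Form the vector with entries $2m_z-n_z$ for $z\in S$ and $n_x$ for $x\notin S$. Let $T(q,m)$ be its componentwise projection onto $\mathcal M_h$. The map $T$ is continuous.

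**Lemma 7.** *If $T(q,m)=m$, then $m_x=n_x$ at all interior nodes.*

**Proof.** Note that $\|K_hq\|_\infty\le C$.

*Ordinary nodes.* The triangles at an ordinary node $x$ have no vertex in $S$, and $n_x=0$ unless $d(x)\le2\sqrt h$. Lemma 6(b) gives $n_x\le Ch^{\beta/2}h_x^2d(x)^{\beta-2}$. So the projection is inactive and $m_x=n_x$.

*Spikes.* Let $E$ be a triangle with vertices $z\in S$, $\zeta_1$ and $\zeta_2$. In barycentric coordinates, $y=y(z)-t_1\lambda_1-t_2\lambda_2$ on $E$, where $\beta L_z\le t_1,t_2\le3L_z$ by Lemma 6(b). Put $X=h_z^2e^{y(z)}$. For both choices of $\Pi$, direct integration gives
$$cXL_z^{-2}\le\int_Ee^{\Pi y}\,\Pi\varphi_z\le CX,\qquad\int_Ee^{\Pi y}\,\Pi\varphi_{\zeta_j}\le CXL_z^{-3}.\tag{7}$$

If $m_z=m_z^*+L_z^{1/2}$, Lemma 6(a) gives $\log X\ge cL_z^{1/2}$. Then $n_z>m_z$ by (7), so $T(q,m)_z<m_z$. If $m_z=m_z^*-L_z^{1/2}$, then $\log X\le-cL_z^{1/2}$. Then $n_z<m_z$, so $T(q,m)_z>m_z$. At a fixed point, $m_z$ therefore lies in the interior of its interval, and $m_z=n_z$.

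*Companions.* Let $\zeta$ be a companion of $z$. By Lemma 6(b), the triangles at $\zeta$ that do not contain $z$ contribute at most $Ch_z^{3\beta}$ to $n_\zeta$. By (7), the others contribute at most $Cn_z/L_z=Cm_z/L_z\le C$. Thus $n_\zeta\le C<L_z^{1/4}$, and $m_\zeta=n_\zeta$. $\Box$

**Proof of Theorem 1(ii) for $\bar y\in C(\overline\Omega)$, and of (iii).** Define
$$\Theta_h(q,m)=q-\bar u-\delta Q_h\big(\mathbf 1_{\Omega\setminus\Sigma}\,e^{\Pi y}\big),\qquad\Theta(q)=q-\bar u-\delta e^{Kq+H}.$$
Outside $\Sigma$, the function $\Pi s$ is bounded by Lemma 6(a). The functions $e^{Kq+H}$ with $\|q-\bar q\|\le1$ form a precompact subset of $L^2$. Lemmas 3(b), 3(c) and 6(c) therefore give
$$\sup_{\|q-\bar q\|\le1,\ m\in\mathcal M_h}\|\Theta_h(q,m)-\Theta(q)\|\to0 .\tag{8}$$
If $T(q,m)=m$, then Lemma 7 gives
$$a(y,\varphi)=(q,\varphi)+\delta\int_\Sigma e^{\Pi y}\,\Pi\varphi=\delta(e^{\Pi y},\Pi\varphi)+\big(\bar u+\Theta_h(q,m),\varphi\big).$$
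Thus $\big(y,P_h(\bar u+\Theta_h(q,m))\big)\in\mathcal F_h$.

For (ii), take $q=\bar q$ and obtain $m$ from Brouwer's theorem. Since $\Theta(\bar q)=0$, the resulting pairs converge to $(\bar y,\bar u)$.

Under the assumption of (iii), the derivative $D=\Theta'(\bar q)=I-\delta e^{\bar y}K$ is invertible on $L^2$ by the Fredholm alternative. For small $r>0$, the map $q\mapsto q-D^{-1}\Theta(q)$ sends the closed ball $\mathcal B_r$ about $\bar q$ into $\mathcal B_{r/2}$. By (8), for small $h$ the continuous map
$$(q,m)\mapsto\big(q-D^{-1}\Theta_h(q,m),\ T(q,m)\big)$$
sends $\mathcal B_r\times\mathcal M_h$ into itself. It is compact, because its first component equals
$$D^{-1}\big(\bar u-\delta e^{\bar y}Kq+\delta Q_h(\mathbf 1_{\Omega\setminus\Sigma}e^{\Pi y})\big).$$
Schauder's theorem gives a fixed point. There $\Theta_h=0$, so the discrete control is $P_h\bar u$. Letting $r\to0$ slowly as $h\to0$ proves (iii). $\Box$

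### 4.3 General boundary behaviour

Theorem 1(ii) now follows from the next lemma by a diagonal argument. The difficulty is that $e^y$ need not belong to $L^2$, so we cannot simply raise $y$ by a small constant.

**Lemma 8.** *The pairs with $y\in C(\overline\Omega)$ are dense in $\mathcal F_+$ with respect to $L^2\times L^2$.*

**Proof.** Let $(y,u)\in\mathcal F_+$, $v=Ku$ and $w=y-v$. Place the origin in $\Omega$. For small $r>0$, put $t=1-r$ and $\Omega_t=t\Omega$. Then $d\ge cr$ on $\overline\Omega_t$ and $d\le Cr$ on $\partial\Omega_t$.

Let $\eta=r^{1-\epsilon}$, where $\epsilon\in(0,\frac1{20}]$ is fixed below. The function $v$ vanishes on $\Gamma$ and is Hölder continuous with every exponent less than one. Hence, for small $r$,
$$v+2\log t\ge-\eta\qquad\text{on }\partial\Omega_t .\tag{9}$$
With a small constant $c_1=c_1(\Omega)\le\frac1{10}$, define
$$R(x)=\max\big\{r^{1-2\epsilon},\ \min\{r^{3/5},\ c_1\operatorname{dist}(x,\text{corners of }\Omega)\}\big\}.$$
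We claim that
$$k(x,\xi)\ge cr^{4/5}\qquad\text{if }x\in\partial\Omega_t,\quad\xi\in\overline\Omega_t,\quad|x-\xi|\le2R(x).\tag{10}$$

If $R(x)>r^{1-2\epsilon}$, then $\Omega$ contains the half disc of radius $6R(x)$ centred at the boundary point nearest to $x$. Its Green function gives $k(x,\xi)\ge c(r/R(x))^2\ge cr^{4/5}$.

If $R(x)=r^{1-2\epsilon}$, a Harnack chain of length $C\log(R(x)/r)$ gives $k(x,\xi)\ge c(r/R(x))^N=cr^{2\epsilon N}$, with $N=N(\Omega)$. Choosing $\epsilon$ with $2\epsilon N\le\frac45$ proves (10).

Let $E=\{x\in\partial\Omega_t:w(x)\le\eta\}$. Since $\eta=o(r^{4/5})$, Lemma 1 and (10) imply
$$w\le C_0\quad\text{on }\overline\Omega_t\cap B(x,2R(x))\quad\text{for every }x\in E.\tag{11}$$

Cover $E$ by finitely many discs $B(x_j,R_j)$, with $x_j\in E$ and $R_j=R(x_j)$, such that the discs $B(x_j,R_j/5)$ are disjoint. Since $R$ is $c_1$-Lipschitz, the discs $B(x_j,2R_j)$ have bounded overlap. Take standard cutoffs $\chi_j$ that equal $1$ on $B(x_j,R_j)$ and are supported in $B(x_j,2R_j)$, and set $\psi=\eta\sum_j\chi_j$. Then $0\le\psi\le C\eta$, we have $w+\psi\ge\eta$ on $\partial\Omega_t$, and
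$$\|\Delta\psi\|^2\le C\eta^2\sum_jR_j^{-2}\le C\eta^2\int_{\partial\Omega_t}R^{-3}\le C\eta^2\big(r^{-9/5}+r^{-2+4\epsilon}\big)\to0 .$$

Define
$$\tilde y(x)=(y+\psi)(tx)+2\log t,\qquad\tilde u(x)=t^2\big(u-\Delta\psi-\delta e^y(e^\psi-1)\big)(tx).$$
Then $\Delta\tilde y+\delta e^{\tilde y}+\tilde u=0$ and $\tilde y\in C(\overline\Omega)$. By (9), $\tilde y\ge0$ on $\Gamma$. By (11), $0\le e^y(e^\psi-1)\le C\eta$ in $\Omega_t$. Dilations are continuous in $L^2$, so $(\tilde y,\tilde u)\to(y,u)$ as $r\to0$. $\Box$

### 4.4 The optimal control problems

**Proof of Theorem 2.** Theorem 1(ii) gives $\limsup J_h\le J_+$, so discrete minimizers are bounded in $L^2\times L^2$. By Theorem 1(i) and weak lower semicontinuity, $J_h\to J_+$ and all weak cluster points minimize $f$ over $\mathcal F_+$. Since $f$ is a squared Hilbert norm of $(y-z_d,u)$, weak convergence together with convergence of the values implies strong convergence. If $J_+<J_0$, the cluster points cannot lie in $\mathcal F_0$.

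(a) Let $(y,u)$ solve (P). For $\psi\in H^2$, consider the states $y+t\psi$ with the controls $-\Delta(y+t\psi)-\delta e^{y+t\psi}$. The derivative of the cost at $t=0$ is
$$(y-z_d,\psi)-\mu\,(u,\Delta\psi+\delta e^y\psi).\tag{12}$$
It vanishes for $\psi\in H^2\cap H_0^1$. Hence $\mu u=-K(y-z_d-\mu\delta e^yu)\in H^2\cap H_0^1$. For general $\psi$, Green's formula turns (12) into $\mu\int_\Gamma\psi\,\partial_nu$. Under the hypothesis of (a), this is negative for some smooth $\psi\ge0$. The perturbed pairs lie in $\mathcal F_+$ for $t>0$, so $J_+<J_0$.

(b) The pair $(z_d,-\Delta z_d-\delta e^{z_d})$ lies in $\mathcal F_+$, so $J_+\le C\mu$. Suppose that $J_0/\mu$ stays bounded along a sequence $\mu\to0$. Then the optimal controls of (P) are bounded in $L^2$, and the optimal states converge to $z_d$ in $L^2$. Lemma 2 gives $z_d\in H_0^1$, a contradiction. Hence $J_0/\mu\to\infty$. $\Box$

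## 5 Consequences for the One Shot Method

The One Shot method of [11] is built on the state iteration $y\mapsto K_h(\delta Q_he^{\Pi y}+u)$. The $H_0^1$ operator norm of its derivative at $y_h$ is
$$\rho_h=\max_{\varphi\in V_h\setminus\{0\}}\frac{\delta\,(e^{\Pi y_h},(\Pi\varphi)^2)}{a(\varphi,\varphi)},$$
and the convergence theory requires this factor to be less than one.

**Theorem 3.** *Let $\Omega$ be a convex polygon and assume (M).*

*(i) If $J_+<J_0$, then $\rho_h\to\infty$ along every sequence of discrete global minimizers.*

*(ii) If the constraint $y_h\le\frac18\log(1/h)$ is added to (3), the discrete optimal values converge to $J_0$. The discrete global minimizers are then precompact in $L^2\times L^2$, and their cluster points solve (P).*

**Proof.** (i) Suppose that $\rho_h\le R$ along a subsequence. Test (3) with $y_h$ and use $te^t\le t^2e^t/(2R)+2Re^{2R}$. This gives $a(y_h,y_h)\le\frac12a(y_h,y_h)+C$. So some cluster point has its state in $H_0^1$ and belongs to $\mathcal F_0$, contrary to Theorem 2.

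(ii) Let $(\bar y,\bar u)$ solve (P), and put $\bar q=-\Delta\bar y$. The states $K_h\bar q$ are uniformly bounded, so they satisfy the constraint for small $h$. By Lemma 3, their controls $P_h\bar q-\delta Q_he^{\Pi K_h\bar q}$ converge to $\bar u$. Hence the upper limit of the optimal values is at most $J_0$.

Now let $(y_h,u_h)$ be a constrained minimizer. Put $q_h=\delta Q_he^{\Pi y_h}+u_h$ and $\tilde y=Kq_h$. Then $\|q_h\|\le Ch^{-1/8}$, and Lemma 3(b) gives
$$\|\tilde y-y_h\|_\infty+\|\tilde y-\Pi y_h\|_\infty\le Ch^{3/8}.$$
It follows that $\|e^{\tilde y}-e^{\Pi y_h}\|\le Ch^{1/4}$ and $\|e^{\tilde y}\|_{H^1}\le Ch^{-1/4}$. By Lemma 3(c), the pair $(\tilde y,q_h-\delta e^{\tilde y})\in\mathcal F_0$ lies within $Ch^{1/4}$ of $(y_h,u_h)$. This proves convergence of the values. The rest follows from Lemma 2, as in the proof of Theorem 2. $\Box$

Part (i) shows that our results do not conflict with the mesh independence observed in [11]. On fine meshes, the spurious global minimizers lie outside the region where the state iteration contracts.

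**Remark 1.** The iteration tables for the ignition model in [11] use the unit square, $\delta=1$, $z_d=x_1x_2$ and $\mu\ge0.005$. For these data we can compare costs explicitly.

Let $y$ be the fixed point from Corollary 1 with $g=z_d$, so that $H=z_d$. The number $t=\max(y-z_d)\le1$ satisfies $t\le e^{1+t}/8$, and hence $t<\log2$. Therefore
$$\|y-z_d\|\le\frac{\|e^y\|}{2\pi^2}\le\frac{\|e^{x_1x_2}\|}{\pi^2}<0.138 .$$
Thus $\lim J_h<0.01$ for every $\mu$, and this bound is reached with zero control.

In contrast, every pair in $\mathcal F_0$ with $y\le1$ costs at least $0.01$ when $\mu\ge0.005$. A smaller cost would force $\|u\|\le2$. The component of $y$ orthogonal to the first Dirichlet eigenfunction would then have norm at most $(e+2)/(5\pi^2)<0.096$. The corresponding component of $z_d$ has norm $(1/9-4/\pi^4)^{1/2}>0.264$. This gives $f>0.014$, a contradiction.

For these particular values of $\mu$, we have thus proved $J_+<J_0$ only under the condition that some optimal state stays below $\max z_d=1$. For all sufficiently small $\mu$, Theorem 2(b) needs no such condition.

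## 6 Conclusions

On convex polygons with shape regular Delaunay meshes, the linear finite element discretization of the solid fuel ignition model converges in $L^2$ to the same differential equation with the boundary inequality $y\ge0$. No grading of the meshes changes this. Discretizing (P) and then minimizing globally can therefore produce limits that are infeasible for (P), and the contraction hypothesis of the One Shot method then fails at the discrete minimizers. A logarithmic bound on the discrete state removes the effect. Our proofs do not cover non-Delaunay meshes, elements of higher order or nonconvex domains. A Lavrentiev-type gap in the usual sense, where finite element values stay too high, is treated in [6]. In the present problem they are too low.
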